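# Table-Wide Projected Perspective Reformulations of the L₂-CTA Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlled tabular adjustment (CTA) protects a statistical table by moving each sensitive cell out of a given interval while keeping the table additive. For the Euclidean distance, Castro, Frangioni and Gentile computed the projected convex envelope of one cell, taken in isolation. We extend their theorem to the cells of a whole table, with arbitrary linear relations and positive weights and protection levels. The new function has the same conic pieces, but its coefficients can be larger. When the cells have no a priori bounds, it is the envelope of the whole problem if and only if the largest *leverage* τ of a sensitive cell is zero. In general, it overestimates the envelope obtained by dropping the bounds and shrinking the protection intervals by the factor 1 − √τ, and the order √τ is best possible.

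If the two protection levels of each cell are within a factor α, and the bounds are absent or meet an explicit width condition, the relative gap of the relaxation is O(τ + √((α−1)τ)) for τ ≤ 1/2 and (α−1)τ ≤ 1, whatever the size of the table. In this range the order is exact, and no polynomial-time method can improve it unless P = NP.

**keywords** Mixed Integer Quadratic Programming, Perspective Reformulation, Convex Envelope, Controlled Tabular Adjustment, Leverage, Plank Theorems

## 1 Introduction

Statistical agencies publish tables in which some cells reveal too much about individual respondents. *Controlled Tabular Adjustment* (Dandekar and Cox 2002, Castro 2006) replaces such a table by the closest one in which every sensitive cell has moved up or down by a prescribed amount and all the totals still add up. With the L₂ distance this is a Mixed Integer Quadratic Problem (MIQP), with a pair of alternative semicontinuous variables for each sensitive cell.

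The standard tool for such variables is the *Perspective Reformulation* (Frangioni and Gentile 2006). Eliminating its binary variables gives the *Projected* Perspective Reformulation, or P²R (Frangioni et al. 2011). Castro, Frangioni and Gentile (2014) carried out this projection for CTA. Their Theorem 1 says that the envelope of one cell has at most three conic-quadratic pieces, and is a single quadratic if the cell is totally symmetric. The table relations play no part in that theorem. It therefore does not say how the sum of the cell envelopes compares with the envelope of the actual problem.

To the best of our knowledge, later work leaves this question open. Frangioni et al. (2016, 2017) extend the projection to models with linked binary variables, but their target remains the perspective bound. That bound is exact when the side constraints involve only the binary variables (Wei et al. 2022), whereas table relations involve the continuous ones. Tractable exact hulls for coupled costs rely on special structure, such as rank one (Shafiee and Kılınç-Karzan 2024) or small bandwidth (see Fattahi and Gómez 2026).

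General gap estimates do not settle it either. The classical ones of Shapley–Folkman type are additive and grow with the number of relations (Aubin and Ekeland 1976, Udell and Boyd 2016; see Dey and Xu 2026 for refinements under smoothness). For nonconvex domains, feasibility is usually recovered by tightening inequalities (Dubois-Taine and d'Aspremont 2024), which cannot be done with equations. For symmetric levels and no bounds, Luo et al. (2007) give a ratio for the semidefinite relaxation that is quadratic in the number of sensitive cells.

In this paper we prove a table-wide version of the theorem of Castro et al. (2014). The relations enter through a leverage parameter τ ∈ [0,1), which is zero for isolated cells.

- Theorem 1 gives a convex underestimator that includes P²R as a special case and can be arbitrarily stronger. For tables without bounds it characterizes when this function is exact. It also shows that every fractional point is an average of additive tables whose mean cost is no larger, and whose sensitive cells all avoid the central fraction 1 − √τ of their protection intervals. These tables respect the bounds if the point is far enough from them.
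- Theorem 2 turns this into a multiplicative guarantee, independent of the size of the table, when the bounds are wide enough.
- Theorem 3 shows that the guarantee has the best possible order for τ ≤ 1/2 and (α−1)τ ≤ 1, where α measures asymmetry. Without bounds, the worst-case gap is Θ(τ) for symmetric levels, but Θ(√τ) as τ → 0 for any fixed α > 1.

Several ingredients are borrowed. Applying perspectives to a diagonal part of a quadratic form is due to Frangioni and Gentile (2007); see also Zheng et al. (2014). Requiring convexity only on the constraint space is as in Billionnet et al. (2009). The use of coordinatewise optimality to keep a point out of many slabs is the argument of Bang (1951), developed by Ball (1991) and Ambrus (2022). Indeed, for symmetric levels the existence part of Theorem 2 follows directly from Bang's lemma. That lemma ignores the fractional point, and our contribution is a regularized version which preserves its mean and charges only its perspective cost. The use of set splitting in Theorem 3 follows Charikar et al. (2011) and Spielman and Zhang (2022).

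## 2 Formulations of the CTA problem

We work with the deviations $z$ from the true table. An instance consists of:

- a set $\mathcal N$ of cells with weights $w_j>0$, which define $\langle z,z'\rangle_w=\sum_j w_jz_jz'_j$ and its norm $\|\cdot\|_w$;
- a matrix $A$ of relations, and the space $L=\{z: Az=0\}$;
- a nonempty set $\mathcal S\subseteq\mathcal N$ of sensitive cells, with protection levels $l_i,u_i>0$;
- bounds $\bar l\le 0\le\bar u$, possibly infinite, with $\bar l_i\le -l_i$ and $u_i\le\bar u_i$ for $i\in\mathcal S$.

Cells that may not change are fixed by rows of $A$. We assume that no sensitive coordinate vanishes identically on $L$, since the instance is otherwise infeasible. Call $z$ *protected* if $z_i\notin(-l_i,u_i)$ for all $i\in\mathcal S$. The problem is

$$\mathrm{OPT}=\min\{\|z\|_w^2 : z\in\mathcal F\},\qquad \mathcal F=\{z\in L:\ \bar l\le z\le\bar u,\ z\text{ protected}\}.\tag{1}$$

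For $i\in\mathcal S$ write $z_i=z_i^+-z_i^-$. With unit weight, the projected perspective function of cell $i$ is

$$g_i(z_i^+,z_i^-)=\min\left\{yp^2+(1-y)q^2:\ \begin{array}{l}z_i^+=yp,\quad z_i^-=(1-y)q,\quad 0\le y\le1,\\ u_i\le p\le\bar u_i,\quad l_i\le q\le-\bar l_i\end{array}\right\}.\tag{2}$$

It is convex, as it results from minimizing $(z_i^+)^2/y+(z_i^-)^2/(1-y)$ over $y$ under linear constraints. Theorem 1 of Castro et al. (2014) shows that it has at most three pieces, each of one of the forms

$$(z_i^++z_i^-)^2,\qquad k\Big(z_i^++\frac{(z_i^-)^2}{k-z_i^+}\Big),\qquad k'\Big(z_i^-+\frac{(z_i^+)^2}{k'-z_i^-}\Big),\tag{3}$$

with $k\in\{u_i,\bar u_i\}$ and $k'\in\{l_i,-\bar l_i\}$. An infinite bound contributes no piece. Only the first form is needed if the cell is *totally symmetric*, that is, $l_i=u_i$ and $\bar u_i=-\bar l_i$.

Let $(y_i,p_i,q_i)$ attain (2). The random variable equal to $p_i$ with probability $y_i$, and to $-q_i$ otherwise, has mean $z_i$ and variance

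$$v_i=g_i(z_i^+,z_i^-)-z_i^2=(p_i-z_i)(z_i+q_i).\tag{4}$$

Let $\mathcal D$ be the feasible set of P²R. It consists of the points $x=(z,z^+,z^-)$ such that $z\in L$, $\bar l\le z\le\bar u$, and, for $i\in\mathcal S$, $z_i=z_i^+-z_i^-$ and $g_i(z_i^+,z_i^-)<\infty$. The best convex objective on $\mathcal D$ is the *table-wide envelope*

$$G(x)=\inf\{\mathbb E\|Z\|_w^2:\ Z\in\mathcal F,\ \ \mathbb EZ=z,\ \ \mathbb EZ_i^\pm=z_i^\pm\ \ (i\in\mathcal S)\}.\tag{5}$$

Here $Z_i^\pm=\max\{\pm Z_i,0\}$, and all random vectors in this paper take finitely many values.

## 3 Table-wide Perspective Reformulations

Let $W=\mathrm{diag}(w)$ and $\Gamma=W^{-1}-W^{-1}A^T(AW^{-1}A^T)^\dagger AW^{-1}$. The column $\Gamma_i$ lies in $L$ and satisfies $\langle\Gamma_i,z\rangle_w=z_i$ for all $z\in L$. Hence

$$\langle\Gamma_i,\Gamma_j\rangle_w=\Gamma_{ij},\qquad \Gamma_{ii}=\max_{0\ne z\in L}\frac{z_i^2}{\|z\|_w^2}.\tag{6}$$

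Call a positive vector $d\in\mathbb R^{\mathcal S}$ *admissible* if $\sum_{i\in\mathcal S}d_iz_i^2\le\|z\|_w^2$ on $L$. For such a $d$ define

$$\Phi_d(x)=\|z\|_w^2+\sum_{i\in\mathcal S}d_iv_i,\qquad \tau_i=1-d_i\Gamma_{ii}\in[0,1).\tag{7}$$

The choice $d=w$ is always admissible, and $\Phi_w$ is the P²R objective. In that case $\tau_i$ is the usual leverage score of column $i$ of $AW^{-1/2}$. We call $\tau_i$ the *leverage* of cell $i$ for any $d$.

**Theorem 1** *Let $d$ be admissible and let $\max_i\tau_i\le\tau<1$.*

*(a) $\Phi_d$ is convex on $\mathcal D$, equals the objective of (1) at feasible tables, and satisfies $\Phi_d\le G$. It is a quadratic form plus one term with at most three conic-quadratic pieces for each sensitive cell. If all these cells are totally symmetric, then*
$$\Phi_d(x)=\|z\|_w^2+4\sum_{i\in\mathcal S}d_iz_i^+z_i^-.$$

*(b) Suppose that all $\tau_i$ vanish, and that either $d=w$ or the non-sensitive cells have no bounds. Then $\Phi_d=G$ on $\mathcal D$. Conversely, if no cell has bounds and $\Phi_d=G$ on $\mathcal D$, then all $\tau_i$ vanish.*

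*(c) Let $x\in\mathcal D$, and choose intervals $J_i=(c_i-R_i,c_i+R_i)$ with $(-l_i,u_i)\subseteq J_i\subseteq(-q_i,p_i)$. There is a random $Z\in L$ with*
$$\mathbb EZ=z,\qquad \mathbb E\|Z\|_w^2\le\Phi_d(x),$$
*every outcome of which satisfies*
$$|Z_i-c_i|\ge(1-\sqrt\tau)R_i\quad(i\in\mathcal S),\qquad |Z_j-z_j|\le2\sum_{i\in\mathcal S}d_iR_i|\Gamma_{ij}|\quad(j\in\mathcal N).\tag{8}$$
*If $J_i=(-q_i,p_i)$ for all $i$, then also*
$$\sum_{i\in\mathcal S}d_iR_i\,|\mathbb EZ_i^\pm-z_i^\pm|\le2\sqrt\tau\sum_{i\in\mathcal S}d_iR_i^2.\tag{9}$$

The proofs are in the Appendix. With no relations and $d=w$ we may take $\tau=0$, which is the setting of Castro et al. (2014). Part (c) says that the exactness of their formula survives any system of relations, up to an error of order $\sqrt\tau$ in the protection and moment conditions of (5). The bounds are not imposed on $Z$, but the second inequality in (8) tells when they hold.

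The freedom in $d$ matters. Consider one sensitive cell, with unit weight and levels, that must equal a non-sensitive total of weight $\omega$. Then P²R gives the lower bound 1, while $d=1+\omega$ gives the optimum $1+\omega$.

The smallest possible $\tau$ is easy to compute. Let $\lambda$ be the largest eigenvalue of $[\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}]_{i,j\in\mathcal S}$. The vector $d_i=\theta/\Gamma_{ii}$ is admissible exactly when $0<\theta\le1/\lambda$. Decreasing entries preserves admissibility, so the best value is $\tau=1-1/\lambda$.

We now turn to optimal values. By (4), the least value of $v_i$ for a given $z_i$ is $((u_i-z_i)(z_i+l_i))_+$. Minimizing $\Phi_d$ with the bounds dropped therefore gives

$$B_d=\min_{z\in L}\Big\{\|z\|_w^2+\sum_{i\in\mathcal S}d_i\big((u_i-z_i)(z_i+l_i)\big)_+\Big\},\qquad 0<B_d\le\inf_{\mathcal D}\Phi_d\le\mathrm{OPT}.\tag{10}$$

This is a convex quadratic program, because $z^2+((u-z)(z+l))_+=\max\{z^2,(u-l)z+ul\}$.

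Let $\alpha\ge\max_i\max\{u_i/l_i,\,l_i/u_i\}$ bound the *asymmetry*, and put

$$\rho_i=\frac{l_i+u_i}2,\qquad \sigma=\sqrt{(\alpha-1)\tau},$$
$$\Lambda=(1+\sigma)\Big(\frac{1+\sigma(1+\sigma)/2}{1-\tau}\Big)^2,\qquad \beta_j=\frac{1+\sigma}{1-\tau}\sum_{i\in\mathcal S}d_i\rho_i|\Gamma_{ij}|.$$

**Theorem 2** *Let $d$ be admissible and let $\max_i\tau_i\le\tau<1$. There is a protected $\hat z\in L$ with $\|\hat z\|_w^2\le\Lambda B_d$ and $|\hat z_j|\le\beta_j$ for all $j$. Hence, if $\min\{-\bar l_j,\bar u_j\}\ge\beta_j$ for all $j$, then*
$$B_d\le\mathrm{OPT}\le\Lambda B_d.$$
*For fixed rational $\tau$, $\alpha$ and $\varepsilon>0$, and rational data including $d$, one can compute in polynomial time a protected $\hat z\in L$ with $\|\hat z\|_w^2\le(1+\varepsilon)\Lambda B_d$ and $|\hat z_j|\le(1+\varepsilon)\beta_j+\varepsilon\sqrt{B_d/w_j}$.*

For small parameters $\Lambda=1+2(\tau+\sigma)+O((\tau+\sigma)^2)$. For $\tau\le1/2$ and $\sigma\le1$,

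$$\Lambda\le(1+7\sigma)(1+6\tau)\le1+28(\tau+\sigma).\tag{11}$$

All the cells may be sensitive, and the levels of different cells may differ by any factor.

Some condition on the bounds is unavoidable. A single relation $\sum_{i=1}^nz_i=0$ with unit weights has leverage $1/n$. Yet if $-\bar l_i=l_i=u_i=\bar u_i$ for all $i$, its feasibility is the Partition problem.

The conic pieces in (3) are needed too. For the same relation with $l_i=1$, $u_i=\alpha$ and no bounds, $B_w=n\alpha$. The model that uses only the quadratic piece, called (MIQP+) by Castro et al. (2014), admits $z_i^+=z_i^-=\alpha/(1+\alpha)$. It thus loses at least a factor $(1+\alpha)^2/(4\alpha)$, however small the leverage is.

## 4 Quality of the bounds

### 4.1 Complete tables

Consider an $n_1\times\dots\times n_k$ table with all its marginals and $d=w=1$. Then $L$ is the tensor product of the hyperplanes orthogonal to $e^{(\nu)}=(1,\dots,1,-1)\in\mathbb R^{n_\nu+1}$. So $\Gamma$ is the tensor product of the matrices $I-e^{(\nu)}e^{(\nu)T}/(n_\nu+1)$, and all cells have the same leverage $\tau$:

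$$1-\tau=\prod_\nu\frac{n_\nu}{n_\nu+1},\qquad \sum_{i\in\mathcal N}|\Gamma_{ij}|=2^k(1-\tau),\qquad \beta_j\le2^k(1+\sigma)\max_i\rho_i.$$

For fixed $k$ and $\alpha$, and bounds at least this wide, the P²R bound is therefore asymptotically exact as all the $n_\nu$ grow. This holds uniformly over the sets of sensitive cells and their levels. For a $100\times100$ table with symmetric levels the gap is below 4.1%.

For other weights and $d=w$, (6) gives

$$\frac{\tau_i}{1-\tau_i}=\min\Big\{\frac1{w_i}\sum_{j\ne i}w_jz_j^2:\ z\in L,\ z_i=1\Big\}.\tag{12}$$

Weights that lie within a factor $\omega$ of each other thus increase this ratio by at most a factor $\omega$.

### 4.2 Worst-case instances

For symmetric levels, the coefficient 2 in $\Lambda=(1-\tau)^{-2}=1+2\tau+O(\tau^2)$ is exact. Take the relation $\sum_{i=1}^nz_i=0$ with $n\ge3$ odd and unit weights and levels, so that $\tau=1/n$ and $B_w=n$. In a protected table some $j\ge(n+1)/2$ cells have the same sign, and the others must balance them. The cost is at least

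$$j+\frac{j^2}{n-j}\ \ge\ n\,\frac{n+1}{n-1}\ =\ \frac{1+\tau}{1-\tau}\,B_w.$$

The next result covers asymmetric levels, and it applies to every polynomial-time method.

**Theorem 3** *Let $0<\tau\le1/2$ and $\alpha\ge1$ satisfy $\sigma\le1$. Consider the instances without bounds in which every relation equates a total to a sum of cells, the asymmetry is at most $\alpha$, and the leverages for $d=w$ are at most $\tau$. Some of them satisfy*
$$\mathrm{OPT}\ge\Big(1+\frac{\tau+\sigma}{117}\Big)B_w.\tag{13}$$
*For fixed rational $\tau$ and $\alpha$, it is NP-hard to distinguish those with $\mathrm{OPT}=B_w$ from those satisfying (13). Moreover, $\sqrt\tau$ in (8) cannot be replaced by any number smaller than $\sqrt\tau/354$.*

Together with (11), this shows that the worst-case relative gap is $\Theta(\tau+\sigma)$ in the stated range.

## 5 Conclusions

The three-piece formula for one cell, suitably weighted, describes the envelope of a whole table up to an error governed by leverage, provided that the bounds are not tight. Symmetry has a second role at this level: besides removing the conic pieces, it lowers the worst-case gap from order $\sqrt\tau$ to order $\tau$. We have not determined the best constant in front of $\sigma$, nor the true order of the gap for large $\sigma$. Theorem 2 gives no guarantee under tight bounds, including those created by branching. Whether coefficients $d\ne w$ shorten solution times remains to be tested.

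## Appendix. Proofs of Theorems 1–3

### A.1 A rounding lemma

Equip $L$ with $\langle\cdot,\cdot\rangle_w$ and $\mathbb R^{\mathcal S}$ with $\langle\xi,\xi'\rangle_d=\sum_id_i\xi_i\xi_i'$. Let $T:L\to\mathbb R^{\mathcal S}$ be the restriction to the sensitive cells. Its adjoint is $T^*\xi=\sum_id_i\xi_i\Gamma_i$, and admissibility means $\|T\|\le1$. Thus $K=TT^*$ is self-adjoint with spectrum in $[0,1]$. Its entries are $K_{ij}=\Gamma_{ij}d_j$, so $K_{ii}=1-\tau_i$.

For $\mu>0$ put

$$M=\mu(\mu I+K)^{-1},\qquad s=\frac{\mu+\tau}{1+\mu}<1.$$

By convexity, $\mu/(\mu+k)\le1-k/(1+\mu)$ for $k\in[0,1]$. Hence $0\prec M\preceq I-K/(1+\mu)$, and

$$0<M_{ii}\le s.\tag{14}$$

Fix any intervals $J_i=(c_i-R_i,c_i+R_i)$ with $R_i>0$, and let

$$\Omega=\prod_{i\in\mathcal S}(\mathbb R\setminus J_i),\qquad V(z)=\sum_{i\in\mathcal S}d_i\big(R_i^2-(z_i-c_i)^2\big)_+.$$

For $z_i\in J_i$, the bracket is the product of the distances from $z_i$ to the endpoints of $J_i$. So $V(z)$ can only grow when the intervals are enlarged.

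The *independent rounding* of $z$ is the random $Y\in\Omega$ with independent coordinates defined as follows. If $z_i\notin J_i$, then $Y_i=z_i$. Otherwise $Y_i$ is an endpoint of $J_i$, chosen so that $\mathbb EY_i=z_i$. Note that $\sum_id_i\operatorname{Var}Y_i=V(z)$.

For $t\in L$ and $Y\in\Omega$ define

$$r=M(Y-Tt),\qquad F(t,Y)=\langle Y-Tt,\,r\rangle_d,\qquad Z(t,Y)=t+\frac1\mu T^*r\ \in L.$$

Since $KM/\mu=I-M$, we have

$$TZ(t,Y)=Y-r.\tag{15}$$

For $0\le\eta\le1$, call $Y\in\Omega$ *$\eta$-stable* for $t$ if, for every $i$, no change of $Y_i$ alone within $\mathbb R\setminus J_i$ lowers $F(t,Y)$ by more than $\eta^2d_iR_i^2$. Minimizers of $F(t,\cdot)$ over $\Omega$ exist because $M\succ0$, and they are 0-stable.

**Lemma 1** *Let $t,z\in L$.*

*(i) Every $Y\in\Omega$ satisfies $\|Z(t,Y)-t\|_w^2\le F(t,Y)/(\mu(1+\mu))$.*

*(ii) The independent rounding $Y$ of $z$ satisfies $\mathbb EF(t,Y)\le\frac{\mu}{1+\mu}\|z-t\|_w^2+sV(z)$.*

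*(iii) If $Y$ is $\eta$-stable for $t$, then $|Z_i(t,Y)-c_i|\ge(1-s-\eta)R_i$ and $|r_i|\le(s+\eta)R_i$ for all $i\in\mathcal S$.*

*Proof.* The eigenvalues of $KM$ are $\mu k/(\mu+k)$ with $k\in[0,1]$, so they are at most $\mu/(1+\mu)$.

(i) With $\delta=Y-Tt$, the left-hand side is $\mu^{-2}\langle\delta,KM^2\delta\rangle_d$. The claim follows from $KM^2\preceq\frac\mu{1+\mu}M$.

(ii) By independence,

$$\mathbb EF(t,Y)=\langle z-t,\,T^*MT(z-t)\rangle_w+\sum_id_iM_{ii}\operatorname{Var}Y_i.$$

The nonzero eigenvalues of $T^*MT$ are those of $KM$. This bounds the first term, and (14) bounds the second.

(iii) Fix $i$, and let $m=M_{ii}$ and $\xi=Y_i-r_i/m$. Replacing $Y_i$ by $Y_i'$ lowers $F$ by

$$d_im\big[(Y_i-\xi)^2-(Y_i'-\xi)^2\big].$$

Assume $Y_i-c_i\ge R_i$, the other case being symmetric. Taking $Y_i'=2c_i-Y_i$ gives $-4m(Y_i-c_i)(\xi-c_i)\le\eta^2R_i^2$, whence $m(\xi-c_i)\ge-\eta R_i$. By (15) and (14),

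$$Z_i-c_i=(1-m)(Y_i-c_i)+m(\xi-c_i)\ge(1-s-\eta)R_i.$$

Next take for $Y_i'$ a point of $\mathbb R\setminus J_i$ nearest to $\xi$, so that $|Y_i'-\xi|\le R_i$. This gives

$$r_i^2=m^2(Y_i-\xi)^2\le(m^2+m\eta^2)R_i^2\le(s+\eta)^2R_i^2.\qquad\square$$

### A.2 Proof of Theorem 1

**Part (a).** Write

$$\Phi_d(x)=\Big(\|z\|_w^2-\sum_id_iz_i^2\Big)+\sum_id_ig_i(z_i^+,z_i^-).$$

The first term is a nonnegative quadratic form on $L$, hence convex, and each $g_i$ is convex. At a feasible table, split into its positive and negative parts, all the $v_i$ vanish. Jensen's inequality then gives $\Phi_d\le G$. The remaining statements follow from (3).

**Part (b).** If all $\tau_i$ vanish, then $I-K\succeq0$ has zero diagonal, so $K=I$. For any random $Y$ with $\mathbb EY=Tz$, the vector $Z=z+T^*(Y-Tz)$ then lies in $L$ and satisfies

$$TZ=Y,\qquad \mathbb EZ=z,\qquad \mathbb E\|Z\|_w^2=\|z\|_w^2+\sum_id_i\operatorname{Var}Y_i.\tag{16}$$

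Take for $Y_i$ the two-point variable behind (4). Then $\mathbb EZ_i^\pm=z_i^\pm$, the sensitive cells are protected and within their bounds, and the mean cost is $\Phi_d(x)$. If $d=w$, then $\|\Gamma_i\|_w^2=\Gamma_{ii}=w_i\Gamma_{ii}^2$, so $\Gamma_i$ is supported on cell $i$ and the non-sensitive cells do not move. Under either hypothesis $Z\in\mathcal F$, and so $G(x)\le\Phi_d(x)$.

For the converse, scale a generic element of $L$ to obtain $z\in L$ with $|z_j|\ge\max\{l_j,u_j\}$ for all $j\in\mathcal S$. Fix $i\in\mathcal S$ and $R>|z_i|$. Put $z_i^\pm=(R\pm z_i)/2$, and split the other sensitive coordinates into their positive and negative parts. This gives $x\in\mathcal D$ with $v_i=R^2-z_i^2>0$ and $v_j=0$ for $j\ne i$.

Every $Z$ allowed in (5) has $\mathbb EZ_i^2\ge(\mathbb E|Z_i|)^2=R^2$. By (6),

$$\mathbb E\|Z\|_w^2-\|z\|_w^2=\mathbb E\|Z-z\|_w^2\ge\frac{\operatorname{Var}Z_i}{\Gamma_{ii}}\ge\frac{v_i}{\Gamma_{ii}}.$$

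So $G(x)=\Phi_d(x)$ forces $d_i\Gamma_{ii}\ge1$, that is, $\tau_i=0$.

**Part (c).** Since $J_i\subseteq(-q_i,p_i)$, we have $V(z)\le\sum_id_iv_i$. We construct $Z\in L$ satisfying (8) and

$$\mathbb EZ=z,\qquad \mathbb E\|Z-z\|_w^2\le V(z),\tag{17}$$

which implies $\mathbb E\|Z\|_w^2\le\Phi_d(x)$. If $\tau=0$, it suffices to apply (16) to the independent rounding of $z$. Otherwise take $\mu=\sqrt\tau$, so that $s=\mu$.

Let $h(t)=\min_{Y\in\Omega}F(t,Y)$, which is continuous, and let $H(t)=h(t)-\mu\|t-z\|_w^2$. By Lemma 1(ii),

$$H(t)\le sV(z)-\frac{\mu^2}{1+\mu}\|t-z\|_w^2.$$

Hence $H$ has a maximizer $t$ on $L$. Let $\mathcal Y$ be the compact set of minimizers of $F(t,\cdot)$.

The gradient of $F(\cdot,Y)$ at $t$ is $-2T^*r=-2\mu(Z(t,Y)-t)$. Near $t$, the minimization defining $h$ can be restricted to a fixed compact set. Danskin's theorem (Danskin 1967) says that the directional derivative of such a minimum is the least derivative over the minimizers. The derivative of $H$ at $t$ along $e\in L$ is therefore

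$$\min_{Y\in\mathcal Y}\ 2\mu\,\langle z-Z(t,Y),\,e\rangle_w.$$

If $z$ were outside the convex hull of the compact set $\{Z(t,Y):Y\in\mathcal Y\}$, a separating direction would make this derivative positive. That contradicts the choice of $t$. So there is a random $Y\in\mathcal Y$, with finitely many values, such that $Z=Z(t,Y)$ has mean $z$.

By Lemma 1(i)–(ii), every outcome satisfies

$$\|Z-t\|_w^2\le\frac{h(t)}{\mu(1+\mu)}\le\frac{\|z-t\|_w^2}{(1+\mu)^2}+\frac{V(z)}{1+\mu}.$$

As $\mathbb E\|Z-t\|_w^2=\|z-t\|_w^2+\mathbb E\|Z-z\|_w^2$, this proves (17).

Lemma 1(iii) with $\eta=0$ gives the first inequality in (8), and also $|r_i|\le\mu R_i$. The second inequality follows from $Z-z=T^*(r-\mathbb Er)/\mu$.

It remains to prove (9), so let $J_i=(-q_i,p_i)$. Put $\xi_i=Z_i-c_i$, and let $\Delta_i=\big||\xi_i|-R_i\big|$ be the distance from $Z_i$ to $\{-q_i,p_i\}$. By (8),

$$\Delta_i=(|\xi_i|-R_i)+2(R_i-|\xi_i|)_+\le\frac{\xi_i^2-R_i^2}{2R_i}+2\sqrt\tau R_i.$$

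Here $\mathbb E\xi_i^2-R_i^2=\operatorname{Var}Z_i-v_i$. Admissibility and (17) give $\sum_id_i(\operatorname{Var}Z_i-v_i)\le0$. Consequently

$$\sum_id_iR_i\,\mathbb E\Delta_i\le2\sqrt\tau\sum_id_iR_i^2.$$

The function $\zeta\mapsto\max\{\zeta,0\}-p_i(\zeta+q_i)/(p_i+q_i)$ is 1-Lipschitz and vanishes at $-q_i$ and $p_i$. Its mean at $Z_i$ is $\mathbb EZ_i^+-y_ip_i=\mathbb EZ_i^+-z_i^+$. Hence $|\mathbb EZ_i^+-z_i^+|\le\mathbb E\Delta_i$. Finally, $\mathbb EZ_i^--z_i^-=\mathbb EZ_i^+-z_i^+$ because $\mathbb EZ_i=z_i$. This proves (9). $\square$

### A.3 Proof of Theorem 2

Let $z^*$ attain the minimum in (10). For $\mu>0$ and $0\le\eta<1-s$, use the intervals with

$$c_i=\frac{u_i-l_i}2,\qquad R_i=\frac{\rho_i}{1-s-\eta}.$$

Since $\rho_i\le\frac{1+\alpha}2\min\{l_i,u_i\}$, we have $J_i\subseteq(-\kappa l_i,\kappa u_i)$ for

$$\kappa=1+\frac{1+\alpha}2\cdot\frac{s+\eta}{1-s-\eta}.$$

It follows that $V(\kappa z^*)\le\kappa^2\sum_id_i((u_i-z_i^*)(z_i^*+l_i))_+$. As $\mu/(1+\mu)\le s$, Lemma 1(ii) shows that the independent rounding of $\kappa z^*$ has $\mathbb EF(0,Y)\le s\kappa^2B_d$.

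Now let $Y$ be $\eta$-stable for $t=0$, with $F(0,Y)\le s\kappa^2B_d$, and put $\hat z=Z(0,Y)$. By Lemma 1(iii), $|\hat z_i-c_i|\ge\rho_i$, so $\hat z$ is protected. By Lemma 1(i) and (iii),

$$\|\hat z\|_w^2\le C_1B_d,\qquad |\hat z_j|\le C_2\sum_id_i\rho_i|\Gamma_{ij}|,\tag{18}$$

where

$$C_1=\frac{s\kappa^2}{\mu(1+\mu)},\qquad C_2=\frac{s+\eta}{\mu(1-s-\eta)}.$$

**Existence.** Take $\eta=0$ and a minimizer $Y$ of $F(0,\cdot)$. Substituting $s/(1-s)=(\mu+\tau)/(1-\tau)$ gives

$$C_1=\frac{1+\tau/\mu}{(1-\tau)^2}\Big(1+\frac{\alpha-1}2\,s\Big)^2,\qquad C_2=\frac{1+\tau/\mu}{1-\tau}.$$

If $\sigma>0$, choose $\mu=\sqrt{\tau/(\alpha-1)}$. Then $\tau/\mu=\sigma$ and $(\alpha-1)s\le(\alpha-1)(\mu+\tau)=\sigma+\sigma^2$, which gives the claimed bounds.

If $\sigma=0$, let $\mu\to\infty$ when $\alpha=1$, and $\mu\to0$ when $\tau=0$. The constants tend to the claimed values. The vectors $\hat z$ stay bounded, and any limit point is protected and lies in $L$.

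**Algorithm.** By the above and continuity, we can fix rational $\mu,\eta>0$, depending only on $\tau,\alpha,\varepsilon$, such that

$$(1+4\eta^2)C_1\le(1+\varepsilon)\Lambda,\qquad C_2\le(1+\varepsilon)\frac{1+\sigma}{1-\tau},\qquad 2\eta C_2\le\varepsilon.$$

Solve (10). Then, while some cell has $d_i\rho_i^2<\eta^2B_d/|\mathcal S|$, double both its levels, keeping $z^*$ and $B_d$ fixed. The asymmetry does not change, and the modified cells end with $\sum d_i\rho_i^2\le4\eta^2B_d$. Since $(u_i-z_i)(z_i+l_i)\le\rho_i^2$, the objective value of $z^*$ in (10) becomes at most $B'=(1+4\eta^2)B_d$.

Work with the modified levels. Fix the coordinates of the independent rounding of $\kappa z^*$ one at a time, never increasing the conditional expectation of $F$. This yields $Y\in\Omega$ with $F(0,Y)\le s\kappa^2B'$.

While some coordinate violates $\eta$-stability, move it to its best value. Each move lowers $F\ge0$ by more than $\eta^4B_d/|\mathcal S|$, so there are $O(|\mathcal S|)$ moves. A move sets $Y_i$ either to an endpoint of $J_i$ or to a fixed rational linear combination of the other coordinates. Encoding lengths therefore stay polynomial.

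At termination (18) holds with $B'$ and the modified levels, which gives the cost bound. By admissibility and (6), $\sum_id_i\Gamma_{ij}^2\le\Gamma_{jj}\le1/w_j$. By the Cauchy–Schwarz inequality, the modified cells then contribute at most $2\eta\sqrt{B_d/w_j}$ to the sum in (18). This gives the bound on $|\hat z_j|$. $\square$

### A.4 Proof of Theorem 3

Given signs on a finite set, call a four-element subset *split* if its signs add up to zero. Guruswami (2004) proved the following; see also Spielman and Zhang (2022, Theorem 3.1). For every $\gamma<1/12$, it is NP-hard to distinguish families of quadruples that can all be split from families in which every signing leaves at least a fraction $\gamma$ unsplit. We use $\gamma=1/13$. The five quadruples of a five-element set form a family of the second kind.

Take a family of $N$ quadruples. For each element $i$, occurring in $\deg(i)\ge1$ of them, create a sensitive cell with $l_i=u_i=1$ and weight $2\deg(i)$. For a protected $z$ and a quadruple $Q$, put

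$$e_Q=\sum_{i\in Q}z_i,\qquad o_Q=\sum_{i\in Q}(|z_i|-1)\ge0.$$

Since $z_i^2\ge1+2(|z_i|-1)$, these cells cost at least $8N+4\sum_Qo_Q$. If the signs of $z$ leave $Q$ unsplit, then $|e_Q|\ge2-o_Q$.

We complete the instance in two ways. In both we use that a sensitive cell contributes at least $w_i\min\{l_i,u_i\}^2$ to (10) when $d=w$.

**1) A gap of order $\tau$.** For each $Q$ add a non-sensitive total, equal to $e_Q$, with weight $2\tau$. Moving one element and its totals shows, by (12), that the leverages are at most $\tau$. We have $B_w=8N$, attained at $z=0$. A signing that splits every quadruple gives a protected table of the same cost.

In any protected table, an unsplit quadruple adds at least

$$4o_Q+2\tau(2-o_Q)_+^2\ge4o_Q+8\tau(1-o_Q)\ge8\tau,$$

because $\tau\le1/2$. Families of the second kind therefore give $\mathrm{OPT}\ge(1+\gamma\tau)B_w$.

**2) A gap of order $\sigma$, for $\alpha>1$.** Put

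$$k=\lceil1/\tau\rceil,\qquad \omega=\max\Big\{\frac{\alpha-1}2,\frac2{\alpha-1}\Big\}\ge1,$$

so that $2\le k\le2/\tau$. Choose a rational $\ell$ with $1\le\ell\sqrt{k(1+\omega)}\le2$. Since $1+\omega=(\alpha+1)/\min\{2,\alpha-1\}$,

$$(\alpha+1)\ell\ge\sqrt{(\alpha+1)\min\{2,\alpha-1\}/k}\ge\sqrt{2(\alpha-1)/k}\ge\sigma.\tag{19}$$

For each $Q$ add a relation $e_Q+\sum_jz_j=0$, where $j$ runs over $2k$ new sensitive cells:

- $k$ cells of the first type, with weight 1 and levels $(l_j,u_j)=(\ell,\alpha\ell)$;
- $k$ cells of the second type, with weight $\omega$ and levels $(l_j,u_j)=(\alpha\ell,\ell)$.

Add also a mirror relation of the same form, on $2k$ further cells whose lower and upper levels are interchanged. Each new cell occurs in only one relation. Changing the sign of one new cell per relation makes it the total of that relation, without affecting costs, leverages or asymmetry.

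A unit move of an element can be offset by moving the first-type cells of each of its $2\deg(i)$ relations by $-1/k$. A unit move of a second-type cell can be offset in the same way. In both cases the ratio (12) is at most $1/k$. A first-type cell can be offset by the other $k-1$, with ratio $1/(k-1)$. All leverages are thus at most $1/k\le\tau$.

Put each new cell at the endpoint of its interval that has absolute value $\ell$, and each element at zero. This satisfies the relations and shows that

$$B_w=8N+2k(1+\omega)\ell^2N\le16N.$$

If all the quadruples can be split, putting the elements at $\pm1$ instead gives $\mathrm{OPT}=B_w$.

Now let $z\in L$ be protected, and consider the first relation of $Q$. Let $\varphi(\delta)=\max\{(\alpha-1)\delta,-2\delta\}$, which is nonnegative and subadditive.

For a first-type cell, $\delta_j=z_j+\ell$ satisfies $\delta_j\le0$ or $\delta_j\ge(\alpha+1)\ell$. Hence

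$$z_j^2-\ell^2=\delta_j(\delta_j-2\ell)\ge\ell\varphi(\delta_j).$$

For a second-type cell put $\delta_j=z_j-\ell$. By symmetry and the choice of $\omega$,

$$\omega(z_j^2-\ell^2)\ge\omega\ell\varphi(-\delta_j)\ge\ell\varphi(\delta_j).$$

The $\delta_j$ add up to $-e_Q$, so these cells exceed their share of $B_w$ by at least $\ell\varphi(-e_Q)$. The cells of the mirror relation exceed theirs by at least $\ell\varphi(e_Q)$. The two amounts add up to $(\alpha+1)\ell|e_Q|$, which is at least $\sigma|e_Q|$ by (19).

An unsplit quadruple therefore adds at least $4o_Q+\sigma(2-o_Q)\ge2\sigma$. Families of the second kind give $\mathrm{OPT}\ge(1+\gamma\sigma/8)B_w$.

Since $\max\{\tau,\sigma/8\}\ge(\tau+\sigma)/9$, the better of the two constructions proves both (13) and the hardness statement.

Finally, suppose that Theorem 1(c) held with some $\epsilon$, $0\le\epsilon<2/3$, in place of $\sqrt\tau$ in (8). Take an instance satisfying (13) with $\alpha=2$, so that $\sigma=\sqrt\tau$. Apply the statement at a minimizer of $\Phi_w$, with $J_i=(-l_i,u_i)$. Some outcome $Z$ has cost at most $B_w$. As $\rho_i\le\frac32\min\{l_i,u_i\}$, the vector $Z/(1-3\epsilon/2)$ is protected. Hence

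$$1-3\epsilon\le(1-3\epsilon/2)^2\le\frac{B_w}{\mathrm{OPT}}\le\frac1{1+\sqrt\tau/117}\le1-\frac{\sqrt\tau}{118},$$

and $\epsilon\ge\sqrt\tau/354$. $\square$
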